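\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ow}{\overline{\mathbf{w}}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Directional Convergence \\ for Spherically Symmetric Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Lin and Zhang that gradient flow on the population logistic loss finds the direction of a linear classifier in two phases, at explicit rates, when the inputs are spherically symmetric. The gradient of this loss is a constant vector plus a radial field. From this fact we prove the theorem, with its original constants, in less than a page. The same argument handles deep linear networks and gradient descent with bounded learning rates. For two ReLU neurons we show that the bound stated by Lin and Zhang can fail at intermediate times, and that it eventually holds for both neurons from every initialization.
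\end{abstract}

\section{Introduction}
On separable data the logistic loss has no minimizer, so the natural question about training is whether the direction of the weights converges. Most answers assume a positive margin, and for deep models they usually start from a network that already classifies the sample correctly \cite{soudry,lyuli,jitel}. Lin and Zhang \cite{lz} removed both conditions for spherically symmetric inputs. Their main theorem \cite[Theorem 1]{lz}, which they extend to deep linear networks \cite[Theorem 5]{lz}, divides gradient flow into a phase where the norm falls and a phase where it grows, and bounds the angle to the target in each.

Their proof leaves the label inside the sigmoid. It therefore cuts the plane into sectors according to which coordinate determines the label. It computes the tangential part of the gradient by a polar integral, and controls the radial part by a four-part lemma and a separate unboundedness argument. We take the label out of the sigmoid first. The whole gradient is then explicit, and those steps are no longer needed. Our results are as follows.
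\begin{itemize}
\item Section \ref{sec:linear} gives the main theorem with its hypotheses and constants unchanged. The entire proof consists of the first two items of Appendix \ref{app:linear}. We also treat gradient descent with bounded learning rates \cite[Theorem 4 and Corollary 1]{lz}, without dividing the iterates into excursions.
\item Section \ref{sec:deep} gives the deep version by the same argument. Three constants printed in \cite{lz} need correction, and our values for them are the best possible.
\item Section \ref{sec:relu} concerns the bound for two ReLU neurons \cite[Theorem 6]{lz}. It is false as stated, and we give a counterexample. We prove it up to the first time a neuron meets the target line. We also prove a stronger bound for large times, for both neurons and all initializations.
\end{itemize}
We do not revisit the conditional and partial results in \cite[Theorems 2, 3 and 7--9]{lz}.

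\subsection{Related Work}
\paragraph{Directional Convergence with Zero Margin.}
The closest work is \cite{lz}. Lin, Sun and Zhang \cite{lsz} published a related conference paper on (deep) linear networks. Our numbering, comparisons and corrections refer only to the arXiv text \cite{lz}. We keep three of its ideas: the inequality $z/(1+e^z)\le0.3$, the integration of $\ln\tan(\theta/2)$ against a bound on the norm, and a reflection argument for the ReLU network.

\paragraph{Separating the Label from the Loss.}
It is well known that the logistic loss is a label-free term plus a linear term; Patrini et al.\ \cite{patrini} study this factorization in general. The proportionality of $\E[y\bx]$ to the target underlies the averaging algorithm of Servedio \cite{servedio}. For Gaussian inputs with logistic label noise, Chen and Mazumdar \cite{chen} derive the analogue of our gradient formula from Stein's identity. Lyu et al.\ \cite{lyu} pair $\bx$ with $-\bx$ to linearize the label term of a leaky ReLU network on symmetric data. Our contribution in the linear case is to observe that these standard identities replace the lemmas of \cite{lz}. We know of no earlier source for the monotonicity of $\|\bw_1+\bw_2\|$ used in Section \ref{sec:relu}.

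\section{Preliminaries}
Let $d\ge2$, and let $\bx\sim\mathcal D$ be a random vector in $\R^d$ with $0<\E\|\bx\|^2<\infty$. A unit vector $\bv$ determines the label $y=\sgn(\bv^\top\bx)\in\{\pm1\}$. A predictor $\phi(\bx,\bw)$ has loss
\[ L(\bw)=\E\ln\bigl(1+e^{-y\phi(\bx,\bw)}\bigr). \]
Gradient flow is $\dot\bw=-\nabla L(\bw)$, and gradient descent is $\bw(n+1)=\bw(n)-\eta_n\nabla L(\bw(n))$. The following assumption is in force throughout.
\begin{assume}
For every orthogonal matrix $U$, the vectors $U\bx$ and $\bx$ have the same law.
\end{assume}

\paragraph{Notation.}
We write $r=\|\bw\|$ and $\ow=\bw/r$. The angle between $\bw$ and $\bv$ is $\theta=\theta(\bw,\bv)\in[0,\pi]$. As in \cite{lz}, $c_0=\E\sqrt{x_1^2+x_2^2}$, and we put $\kappa=c_0/\pi$. The polar angle of $(x_1,x_2)$ is uniform and independent of its length, so $\E|x_1|=2\kappa$. We measure alignment by
\[ \Lambda(\theta)=\ln\frac{1+\cos\theta}{1-\cos\theta}=-2\ln\tan\frac\theta2,
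\qquad\text{so that}\qquad \cos\theta=1-\frac{2}{e^{\Lambda(\theta)}+1}. \]
We allow $\Lambda(0)=+\infty$.

\section{Shallow Linear Networks}\label{sec:linear}
Here $\phi(\bx,\bw)=\bw^\top\bx$. The proofs are in Appendix \ref{app:linear}.

\subsection{The Gradient under Spherical Symmetry}
The function $h(z)=\frac12-\frac1{1+e^z}=\frac12\tanh\frac z2$ is increasing and odd. Oddness gives
\begin{equation}\label{eq:split}
\frac{y}{1+e^{yz}}=\frac y2-h(z),\qquad y=\pm1.
\end{equation}
With $z=\bw^\top\bx$, the first term on the right involves only $\bv$ and the second only $\bw$. Each can therefore be averaged by symmetry about a single axis.

\begin{lemma}\label{lem:grad}
Let $g(r)=\E[x_1h(rx_1)]$. Then
\[ -\nabla L(\bw)=\kappa\bv-g(r)\ow, \]
where the last term is $\mathbf 0$ at $\bw=\mathbf 0$. The function $g$ is $C^1$ and strictly increasing, $g(0)=0$, and $0<\kappa-g(r)\le0.3/r$ for $r>0$.
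\end{lemma}

\subsection{Gradient Flow}
Away from the line $\R\bv$, Lemma \ref{lem:grad} reduces the flow to
\begin{equation}\label{eq:polar}
\dot r=\kappa\cos\theta-g(r),\qquad \frac{d}{dt}\Lambda(\theta)=\frac{2\kappa}{r}.
\end{equation}
The first equation produces the two phases, and the second produces the rates.

\begin{thm}[{\cite[Theorem 1]{lz}}]\label{thm:main}
Let $\bw(0)\ne\mathbf0$ and $\theta(0)\ne\pi$. If $\dot r(0)<0$, there is a unique $T>0$ with $\dot r(T)=0$. Otherwise put $T=0$. Then
\[
\cos\theta(t)\ge
\begin{cases}
1-\dfrac{2}{e^{A_1t+B_1}+1}, & t\le T,\\[3mm]
1-\dfrac{2}{e^{A_2\sqrt{t-T+C_2}+B_2}+1}, & t\ge T,
\end{cases}
\]
where
\[ A_1=\frac{2\kappa}{r(0)},\quad B_1=\Lambda(\theta(0)),\quad A_2=\frac{4\kappa}{\sqrt{0.6}},\quad
B_2=\Lambda(\theta(T))-\frac{4\kappa\, r(T)}{0.6},\quad C_2=\frac{r(T)^2}{0.6}. \]
\end{thm}
In \cite{lz} the time $T$ is defined through $-\bw^\top\nabla L(\bw)$. This equals $r\dot r$, so the definitions agree.

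\subsection{Gradient Descent}
By Lemma \ref{lem:grad}, a step of gradient descent multiplies the component of $\bw$ orthogonal to $\bv$ by a scalar. It suffices to follow that scalar.

\begin{thm}\label{thm:gd}
Suppose $0<\eta_-\le\eta_n\le\eta_+$. From any initialization, $\bv^\top\bw(n)$ increases to $+\infty$. If $n_0\ge1$ and $\bv^\top\bw(n_0)\ge\kappa\eta_+$, then for some $c>0$,
\[ 0\le\tan\theta(n)\le e^{-c(\sqrt n-\sqrt{n_0})}\tan\theta(n_0),\qquad n\ge n_0. \]
\end{thm}
Thus $1-\cos\theta(n)\le\epsilon$ after $\mathcal O(\ln^2(1/\epsilon))$ steps, and along $n_k=k^2$ the convergence is linear in $k$. This gives \cite[Theorem 4 and Corollary 1]{lz}.

\section{Deep Linear Networks}\label{sec:deep}
Now let $\phi=W_N\cdots W_1\bx$, and run gradient flow on all layers from a balanced initialization:
\[ W_{j+1}(0)^\top W_{j+1}(0)=W_j(0)W_j(0)^\top,\qquad 1\le j<N. \]
As in \cite{lz}, we start from the result of Arora, Cohen and Hazan \cite[Claim 2]{arora} that $\bw=(W_N\cdots W_1)^\top$ then satisfies
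\begin{equation}\label{eq:induced}
\dot\bw=-r^{2-2/N}\bigl(I+(N-1)\ow\,\ow^\top\bigr)\nabla L(\bw),
\end{equation}
where $L$ is the loss of Section \ref{sec:linear}. Depth therefore only rescales the two equations in \eqref{eq:polar}. The proof of the next theorem is in Appendix \ref{app:deep}.

\begin{thm}[{\cite[Theorem 5]{lz}}, with corrected constants]\label{thm:deep}
Let $N>2$, $\bw(0)\ne\mathbf0$ and $\theta(0)\ne\pi$. If $\dot r(0)<0$, there is a unique $T>0$ with $\dot r(T)=0$. Otherwise put $T=0$. Then
\[
\Lambda(\theta(t))\ge
\begin{cases}
\Lambda(\theta(0))+\alpha\ln(1+A_1t/B_1), & t\ge0,\\
\Lambda(\theta(T))+A_2(t-T), & t\ge T,
\end{cases}
\]
where $A_1=(N-2)c_0$, $B_1=r(0)^{2/N-1}$, $\alpha=2\kappa/A_1$ and $A_2=2\kappa\,r(T)^{1-2/N}$. Moreover, for all $t\ge0$,
\[ \Lambda(\theta(t))\le E+F\bigl[(0.6t+D)^{N/2}-D^{N/2}\bigr], \]
where $D=r(0)^{2/N}$, $E=\Lambda(\theta(0))$ and $F=4\kappa/(0.6N)$.
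\end{thm}

\begin{remark}
The values printed in \cite{lz} are $\alpha=2\kappa$, $A_2=2\kappa\,r(T)^{2-2/N}$ and $E=-2\ln|\frac12\tan\theta(0)|$. Let $\theta(0)\neq0$. Each of our lower bounds agrees with $\Lambda(\theta(t))$ in value and derivative at its starting time, by \eqref{eq:deep} below. So neither $\alpha$ nor $A_2$ can be increased. Our upper bound is an equality at $t=0$, so $E$ cannot be decreased. Hence each printed inequality, whenever it is true on its stated range, follows from Theorem \ref{thm:deep}.
\end{remark}

\section{Two-layer ReLU Network with Two Hidden Nodes}\label{sec:relu}
Let $\phi=\sigma(a)-\sigma(b)$, where $a=\bw_1^\top\bx$, $b=\bw_2^\top\bx$ and $\sigma(z)=\max\{z,0\}$. We fix a positive value for $\sigma'(0)$. A gradient flow is a locally absolutely continuous curve that satisfies, for almost every $t$,
\begin{equation}\label{eq:reluflow}
\dot\bw_1=\E\frac{y\,\sigma'(a)\,\bx}{1+e^{y\phi}},\qquad \dot\bw_2=-\E\frac{y\,\sigma'(b)\,\bx}{1+e^{y\phi}}.
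\end{equation}
The targets of the two neurons are $\bv$ and $-\bv$, so we put $\psi_1=\theta(\bw_1,\bv)$ and $\psi_2=\theta(\bw_2,-\bv)$. In this section $r_i=\|\bw_i\|$, $r^2=r_1^2+r_2^2$ and $\mm=\bw_1+\bw_2$. The proofs are in Appendix \ref{app:relu}. Identity \eqref{eq:split} again isolates the label, and this time the label cancels from $\dot\mm$.

\begin{lemma}\label{lem:relu}
Where $\bw_1,\bw_2\ne\mathbf0$, the flow is
\begin{equation}\label{eq:relu}
\dot\bw_1=\tfrac\kappa2\bv-\E[h(\phi)\one_{a>0}\,\bx],\qquad \dot\bw_2=-\tfrac\kappa2\bv+\E[h(\phi)\one_{b>0}\,\bx].
\end{equation}
Along every flow:
1) $\bv^\top\bw_1$ and $-\bv^\top\bw_2$ are strictly increasing;
2) $r(t)^2\le r(0)^2+0.6t$;
3) $\dot\mm=-\E[(h(a)+h(b))\one_{a>0>b}\,\bx]$ almost everywhere, and $\|\mm\|$ is nonincreasing.
\end{lemma}

Put $A=2\kappa/\sqrt{0.6}$ and $B=r(0)^2/0.6$. Suppose that $\bw_1(0),\bw_2(0)$ lie in a plane containing $\R\bv$, strictly on opposite sides of that line. In our notation, \cite[Theorem 6]{lz} asserts that for all $t>0$,
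\begin{equation}\label{eq:claim}
\max_{i}\Lambda(\psi_i(t))\ge A\sqrt{t+B}-\frac{2\kappa\,r(0)}{0.6}+\Lambda_0,
\end{equation}
with $\Lambda_0=2\ln\tan(\max_i\psi_i(0)/2)$. A bound of this form holds at the beginning and at the end of training.

\begin{thm}\label{thm:relu}
1) For the initialization just described, \eqref{eq:claim} holds with $\Lambda_0=\max_i\Lambda(\psi_i(0))$ until some $\bw_i$ first meets $\R\bv$. It is an equality at $t=0$, so no larger $\Lambda_0$ is possible.

2) For every initialization in $\R^d\times\R^d$ and for both $i=1,2$,
\[ 1-\cos\psi_i(t)\le e^{-(\sqrt2-o(1))A\sqrt t}\qquad(t\to\infty). \]
In particular, for any $\Lambda_0$, each neuron satisfies the bound in \eqref{eq:claim} for all large $t$.
\end{thm}

In between, the bound can fail for any $\Lambda_0$ that depends only on the initial angles.

\begin{prop}\label{prop:counter}
Let $d=2$, $\bv=(1,0)^\top$, $\bw_1(0)=R(1,1)^\top$ and $\bw_2(0)=-R(1,2)^\top$. Fix $\mathcal D$ and $\Lambda_0\in\R$. For all large $R$, inequality \eqref{eq:claim} fails at some $t>0$.
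\end{prop}

\begin{remark}
The proof in \cite{lz} concludes that a neuron cannot cross $\R\bv$ because the derivative of $\cos\psi_i$ vanishes there. However, this derivative vanishes there for every differentiable curve. By Theorem \ref{thm:relu}, a neuron does reach the line in the example above.
\end{remark}

\section{Conclusion}
Once the label is taken out of the sigmoid, two-phase directional convergence becomes a statement about two scalar equations, at any depth. For two ReLU neurons the same step shows that $\|\bw_1+\bw_2\|$ never increases. This yields convergence of both neurons, including from the initializations left open in \cite{lz}. We have not estimated how long it takes for the asymptotic rate in Theorem \ref{thm:relu} to set in.

\appendix
\section{Proofs for Section \ref{sec:linear}}\label{app:linear}

\paragraph{Proof of Lemma \ref{lem:grad}.}
For a unit vector $\bu$, the orthogonal map $2\bu\bu^\top-I$ fixes $\bu^\top\bx$ and negates the component of $\bx$ orthogonal to $\bu$. Hence, for bounded measurable $f$,
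\begin{equation}\label{eq:axis}
\E[f(\bu^\top\bx)\,\bx]=\E[f(x_1)x_1]\,\bu.
\end{equation}
By \eqref{eq:split} and \eqref{eq:axis},
\[ -\nabla L(\bw)=\E\frac{y\bx}{1+e^{y\bw^\top\bx}}=\tfrac12\E[\sgn(\bv^\top\bx)\,\bx]-\E[h(r\ow^\top\bx)\,\bx]=\kappa\bv-g(r)\ow. \]
We have $g(0)=0$, and $g'(r)=\E[x_1^2h'(rx_1)]$ is positive and continuous because $0<h'\le\frac14$. Finally,
\[ \kappa-g(r)=\E\frac{|x_1|}{1+e^{r|x_1|}}\in\Bigl(0,\frac{0.3}{r}\Bigr], \]
since $z/(1+e^z)\le0.3$. (For $z\ge0$, convexity gives $e^z\ge e^{5/4}(z-\frac14)\ge\frac{10}3z-1$.) \qed

\paragraph{Proof of Theorem \ref{thm:main}.}
The field $-\nabla L$ is Lipschitz, since $h'$ is bounded, and it is tangent to the line $\R\bv$. If $\theta(0)=0$, then $\bw$ moves outward along this line and there is nothing to prove. Otherwise, by uniqueness of solutions, $\bw$ never meets the line. So $r>0$ and $0<\theta<\pi$, and Lemma \ref{lem:grad} gives
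\[ \dot r=\ow^\top\dot\bw=\kappa\cos\theta-g(r),\qquad
\frac{d}{dt}\cos\theta=\frac{(\bv-\cos\theta\,\ow)^\top\dot\bw}{r}=\frac{\kappa\sin^2\theta}{r}>0. \]
This is \eqref{eq:polar}, because $d\Lambda/d(\cos\theta)=2/\sin^2\theta$.

\emph{The two phases.} At any zero of $\dot r$ we have $\ddot r=\kappa\frac{d}{dt}\cos\theta>0$. Hence $\dot r$ has at most one zero, and is negative before it and positive after it. Suppose $\dot r<0$ for all $t$. Then $\frac{d}{dt}\Lambda\ge2\kappa/r(0)$, so $\cos\theta\to1$. But then $\dot r\ge\kappa\cos\theta-g(r(0))$ is eventually positive, a contradiction. Thus $T$ exists.

\emph{The rates.} For $t\le T$ we have $r\le r(0)$, so $\Lambda(\theta(t))\ge B_1+A_1t$. For $t\ge T$ we use $\frac{d}{dt}r^2\le2r(\kappa-g(r))\le0.6$ to get
\[ \Lambda(\theta(t))\ge\Lambda(\theta(T))+\int_0^{t-T}\frac{2\kappa\,ds}{\sqrt{r(T)^2+0.6s}}=A_2\sqrt{t-T+C_2}+B_2. \]
Since $\cos\theta=1-2/(e^{\Lambda}+1)$, these are the two bounds. \qed

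\paragraph{Proof of Theorem \ref{thm:gd}.}
Write $\bw(n)=q_n\bv+\bp_n$ with $\bp_n\perp\bv$, and let $r_n=\|\bw(n)\|$. By Lemma \ref{lem:grad},
\[ q_{n+1}=q_n+\eta_n\bigl(\kappa-g(r_n)\cos\theta(n)\bigr),\qquad \bp_{n+1}=\Bigl(1-\frac{\eta_ng(r_n)}{r_n}\Bigr)\bp_n, \]
where the terms containing $g$ are absent if $r_n=0$. Since $0\le g<\kappa$, the sequence $q_n$ increases. If it were bounded, then $g(r_n)\cos\theta(n)\to\kappa$. This forces $r_n\to\infty$ and $\cos\theta(n)\to1$, so $q_n=r_n\cos\theta(n)$ would be unbounded. Hence $q_n\to\infty$.

Lemma \ref{lem:grad} also gives $r_{n+1}^2\le r_n^2+0.6\eta_++4\kappa^2\eta_+^2$, so $r_n=\mathcal O(\sqrt n)$. For $n\ge n_0$ we have $r_n\ge q_{n_0}\ge\kappa\eta_+$. Therefore $c/(2\sqrt n)\le\eta_ng(r_n)/r_n\le1$ for some $c>0$, and
\[ \|\bp_n\|\le e^{-c(\sqrt n-\sqrt{n_0})}\|\bp_{n_0}\|. \]
Dividing by $q_n\ge q_{n_0}$ finishes the proof. \qed

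\section{Proofs for Section \ref{sec:deep}}\label{app:deep}

\paragraph{Proof of Theorem \ref{thm:deep}.}
The matrix multiplying $\nabla L$ in \eqref{eq:induced} is smooth away from the origin and homogeneous of degree $2-2/N\ge1$. So the field is locally Lipschitz, and it is tangent to $\R\bv$. As before, the case $\theta(0)=0$ is trivial, and otherwise $\bw$ never meets $\R\bv$. With $f=\kappa\cos\theta-g(r)$, Lemma \ref{lem:grad} gives
\begin{equation}\label{eq:deep}
\dot r=Nr^{2-2/N}f,\qquad \frac{d}{dt}\Lambda(\theta)=2\kappa\,r^{1-2/N}.
\end{equation}
Since $-f\le2\kappa\le c_0$ and $rf\le0.3$,
\[ \frac{d}{dt}r^{2/N-1}=-(N-2)f\le A_1,\qquad \frac{d}{dt}r^{2/N}=2rf\le0.6. \]
Therefore
\[ \frac{2\kappa}{B_1+A_1t}\le\frac{d}{dt}\Lambda(\theta)\le2\kappa\,(D+0.6t)^{N/2-1}. \]
Integrating gives the first lower bound and the upper bound. In particular $\cos\theta\to1$.

At any zero of $f$ we have $\dot f=\kappa\frac{d}{dt}\cos\theta>0$. So $f$ has at most one zero, and is negative before it and positive after it. If $f$ were always negative, then $f\ge\kappa\cos\theta-g(r(0))$ would eventually be positive. Thus $T$ exists, and $r(t)\ge r(T)$ for $t\ge T$. By \eqref{eq:deep}, $\frac{d}{dt}\Lambda(\theta)\ge A_2$ for $t\ge T$. \qed

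\section{Proofs for Section \ref{sec:relu}}\label{app:relu}

\paragraph{Proof of Lemma \ref{lem:relu}.}
A hyperplane through the origin carries no mass outside the origin. So $y\bx$ is almost surely even in $\bx$, and $\E[y\one_{a>0}\,\bx]=\frac12\E[y\bx]=\kappa\bv$ when $\bw_1\ne\mathbf0$. The same holds for $b$. Now \eqref{eq:relu} follows from \eqref{eq:split}.

Part 1 follows from \eqref{eq:reluflow} and $y\bv^\top\bx=|\bv^\top\bx|$. It shows that each $\bw_i$ vanishes at most once. Part 2 follows from $\frac{d}{dt}r^2=2\E[y\phi/(1+e^{y\phi})]\le0.6$. For part 3, add the two equations in \eqref{eq:relu}:
\[ \dot\mm=-\E[h(a)\one_{a>0>b}\,\bx]-\E[h(b)\one_{b>0>a}\,\bx]=-\E[(h(a)+h(b))\one_{a>0>b}\,\bx], \]
where we replaced $\bx$ by $-\bx$ in the second term. Since $h$ is odd and increasing, $h(a)+h(b)$ has the sign of $a+b=\mm^\top\bx$. Hence $\mm^\top\dot\mm\le0$. \qed

\paragraph{Proof of Theorem \ref{thm:relu}, part 1.}
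Where $\bw_1,\bw_2\ne\mathbf0$, the field \eqref{eq:relu} is locally Lipschitz and its components lie in $\operatorname{span}\{\bw_1,\bw_2,\bv\}$. So during the time in question the flow stays in its initial plane, with $\bw_1$ and $-\bw_2$ on the same side of $\R\bv$.

Suppose $\psi_1\le\psi_2$ at some time, and put $\be=\bv-\cos\psi_1\,\ow_1$. Then $\be^\top\bw_1=0$ and $\be^\top\ow_2=\sin\psi_1\sin(\psi_2-\psi_1)\ge0$. Moving $\bx$ in the direction $\be$ thus leaves $a$ fixed and does not increase $\phi$. Pairing $\bx$ with its reflection in $\be^\perp$ gives $\E[h(\phi)\one_{a>0}\,\be^\top\bx]\le0$. By \eqref{eq:relu},
\[ r_1\frac{d}{dt}\cos\psi_1=\be^\top\dot\bw_1\ge\frac\kappa2\sin^2\psi_1,\qquad\text{so}\qquad \frac{d}{dt}\Lambda(\psi_1)\ge\frac{\kappa}{r_1}. \]
The case $\psi_2\le\psi_1$ follows from the symmetry $(\bw_1,\bw_2,\bv)\mapsto(\bw_2,\bw_1,-\bv)$. Hence the right derivative of $\max_i\Lambda(\psi_i)$ is at least $\kappa/\sqrt{r(0)^2+0.6t}$. It remains to note that
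\begin{equation}\label{eq:int}
\int_0^t\frac{\kappa\,ds}{\sqrt{r(0)^2+0.6s}}=A\sqrt{t+B}-\frac{2\kappa\,r(0)}{0.6}.
\end{equation}
\qed

\paragraph{Proof of Theorem \ref{thm:relu}, part 2.}
\emph{Both norms diverge.} Suppose $r\not\to\infty$. The speed of the flow is bounded, so for some $M$ we have $r\le M$ on infinitely many disjoint unit intervals. Almost everywhere on these intervals,
\[ \bv^\top\dot\bw_1\ge\tfrac12\E\frac{|x_1|}{1+e^{2M\|\bx\|}}>0. \]
Since $\bv^\top\bw_1$ is increasing, it tends to infinity, a contradiction. So $r\to\infty$, while $\bw_1+\bw_2$ stays bounded. It follows that $r_i=(1+o(1))r/\sqrt2$ for both $i$, and that the angle $\gamma=\theta(\bw_1,-\bw_2)$ tends to $0$. In particular $g(r_i)\to\kappa$ and $r_i\le(1+o(1))\sqrt{0.3t}$. From now on $t$ is so large that $\gamma\le\pi/2$.

\emph{The interaction is confined to a thin sector.} Let $W=\{a>0,\ b>0\}$. Since $h(a)\bx$ is even, $\E[h(a)\one_{a>0}\,\bx]=\frac12g(r_1)\ow_1$, and likewise for $b$. So \eqref{eq:relu} reads
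\begin{align*}
\dot\bw_1&=\tfrac12\bigl(\kappa\bv-g(r_1)\ow_1\bigr)+\E\bigl[(h(a)-h(a-b))\one_W\,\bx\bigr],\\
\dot\bw_2&=\tfrac12\bigl(-\kappa\bv-g(r_2)\ow_2\bigr)+\E\bigl[(h(b)-h(b-a))\one_W\,\bx\bigr].
\end{align*}
The two scalar weights in the expectations are nonnegative on $W$, and their sum is $h(a)+h(b)$. By symmetry we may replace $\bx$ by its projection on a plane containing $\bw_1,\bw_2$. Let $\rho$ be the length of this projection. In the plane, $W$ is a sector of angle $\gamma$, with $a=0$ on one edge and $b=0$ on the other. So $a,b\le\rho z$ on $W$, where $z=\max_ir_i\sin\gamma$. The norms of the two expectations therefore add up to at most
\[ \frac{\gamma}{2\pi}\E[2\rho\,h(\rho z)]=\frac\kappa2\,\gamma\,\lambda(z),\qquad \lambda(z):=\frac{\E[\rho\tanh(\rho z/2)]}{c_0}. \]
The function $\lambda$ is continuous and increasing, with $\lambda(0)=0$ and $\lambda<1$. Also $z\le\|\mm\|\le\|\mm(0)\|$, because $r_i\sin\gamma$ is the distance from $\bw_i$ to the line spanned by the other neuron.

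\emph{Contraction.} Let $Q=r_1\sin\psi_1+r_2\sin\psi_2$ be the sum of the distances from the neurons to $\R\bv$. It is Lipschitz in $t$. Let $S=\sin\psi_1+\sin\psi_2$. The sine of the angle between two lines is the operator norm of the difference of their orthogonal projections. So $\sin\gamma\le S$, and thus $\gamma\le(1+o(1))S$. Projecting the two equations above on $\bv^\perp$ gives, for almost all large $t$,
\[ \dot Q\le-\frac12\sum_ig(r_i)\sin\psi_i+\frac\kappa2\gamma\lambda(z)
\le-\frac\kappa2\bigl(1-\lambda(z)-o(1)\bigr)S
\le-\frac\kappa2\bigl(1-\lambda(z)-o(1)\bigr)\frac{Q}{\sqrt{0.3t}}. \]
In the last step we used $\lambda(z)\le\lambda(\|\mm(0)\|)<1$. This bound on $\lambda(z)$ also shows that $Q\to0$. Then $z\le S\max_ir_i=(1+o(1))Q\to0$, so $\lambda(z)\to0$. Integrating the same inequality again gives
\[ Q^2\le e^{-(2\kappa/\sqrt{0.3}-o(1))\sqrt t}=e^{-(\sqrt2-o(1))A\sqrt t}. \]
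Finally, $r_i\to\infty$ and $|\cos\psi_i|\to1$, while $r_i\cos\psi_i$ is increasing. So for large $t$ we have $\cos\psi_i>0$, and $1-\cos\psi_i\le\sin^2\psi_i\le Q^2$. \qed

\paragraph{Proof of Proposition \ref{prop:counter}.}
Fix $K>2400/\kappa$ so large that $\Lambda(\psi)\ge\kappa K/3+\Lambda_0$ implies $\sin\psi\le1/24$. We let $R\to\infty$ and consider times $t\le2KR$. By Lemma \ref{lem:relu}, $r_i\ge R$ and $r^2\le7R^2+0.6t\le9R^2$. When $a>0>b$ we have $|h(a)+h(b)|\le e^{-|a|}+e^{-|b|}$. Part 3 of the lemma and dominated convergence give
\[ \|\dot\mm\|\le2\E\bigl[\|\bx\|e^{-R|x_1|}\bigr]=o(1),\qquad\text{so}\qquad \mm(t)=(0,-R)^\top+o(R). \]

Suppose that \eqref{eq:claim} holds throughout $[KR,2KR]$. By \eqref{eq:int}, its right side is at least $\kappa K/3+\Lambda_0$ there. So at each such time some neuron is within $R/8$ of $\R\bv$. The vector $\bs=\bw_1-\bw_2=2\bw_1-\mm=\mm-2\bw_2$ is then at distance at least $R/2$ from $\R\bv$, while $\|\bs\|\le5R$. Hence $\sin\theta(\bs,\bv)\ge1/10$ and $1-\cos\theta(\bs,\bv)\ge1/200$.

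We finish as in the classical perceptron argument. The event $G=\{y\,\bs^\top\bx<0\}$ is, up to a null set, invariant under $\bx\mapsto-\bx$. On $G$ we have $y\phi\le0$, because $\sigma$ is nondecreasing. By \eqref{eq:reluflow} and \eqref{eq:axis},
\[ \bv^\top\dot\bw_1\ge\tfrac14\E\bigl[|\bv^\top\bx|\one_G\bigr]
=\tfrac18\E\bigl[(y-\sgn(\bs^\top\bx))\,\bv^\top\bx\bigr]
=\tfrac\kappa4\bigl(1-\cos\theta(\bs,\bv)\bigr)\ge\frac{\kappa}{800}. \]
Over $[KR,2KR]$ the positive quantity $\bv^\top\bw_1$ therefore gains at least $\kappa KR/800>3R$. This contradicts $r\le3R$. \qed

\end{document}
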